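# Random oracles, trusted parties and secure division in semi-honest two-party computation

Claude

*Autonomous unpublished manuscript*

**Abstract** Private Naïve Bayes protocols use oblivious transfer to divide one shared count by another. This paper studies what two semi-honest parties can achieve with weaker tools. First, every random-oracle protocol with polynomially many queries and messages, and with input sets of polynomial size, can be emulated to any inverse-polynomial error by an information-theoretic protocol, whose local computation need not be efficient. This covers randomized tasks with inputs; earlier general results were confined to deterministic functions or to tasks without inputs. Second, let $f$ be a finite deterministic function whose value both parties learn, and $G$ a finite randomized functionality. A private protocol for $f$ yields protocols for $G$ with arbitrarily small constant error, relative to every oracle, if and only if a trusted party for $f$ does so unconditionally. Third, exact division on databases of increasing size gives an infinite sequence of assumptions that is strictly increasing under such relativizing implications.

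**Keywords** Privacy · Secure computation · Random oracles · Oracle separations · Naïve Bayes

## 1 Introduction

Vaidya, Kantarcıoğlu and Clifton [21] give two ways to train a Naïve Bayes classifier on horizontally partitioned data. One uses secure sums. It is nearly free, but exposes the numerator and denominator of every probability. The other hides them, at the price of the oblivious transfers inside the logarithm protocol of Lindell and Pinkas [16].

This leaves the user with questions about everything in between. Could hashing close part of the privacy gap, perhaps when the model is released with noise? Does a protocol for one statistic help with another? Is private division of large counts a stronger assumption than private division of small counts?

We answer these questions for two semi-honest parties.

1. **A random oracle does not improve privacy** (Theorem 3). On input sets of polynomial size, the oracle can be removed from any protocol with polynomially many queries and messages. Accuracy and privacy change by an arbitrarily small inverse polynomial. Efficiency is not preserved.

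2. **A protocol is worth exactly as much as a trusted party** (Theorem 4 and Corollary 1). Let $f$ be a finite deterministic function with common output that is not complete for secure computation. There is an oracle relative to which $f$ has a private protocol, and the least achievable constant error for *every* finite functionality equals its information-theoretic value given a trusted party for $f$.

3. **Secure division forms an infinite hierarchy** (Theorem 5). No relativizing argument turns private division for $T$ records per site into private division for $72T^8$ records per site.

The main difficulty lies in the first result. An observer who asks the oracle all likely queries makes the parties' views nearly independent [2,11]. However, it may learn about both inputs at once, which no single message can imitate. Our observer hides one party's queries among decoys while it learns about the other party. What it learns then splits into a message from Alice followed by a message from Bob.

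Section 2 describes secure division, and Sect. 3 gives prior work and definitions. Section 4 removes random oracles, Sect. 5 compares protocols with trusted parties, and Sect. 6 proves the hierarchy. Section 7 concludes. The Appendix contains one routine security proof.

## 2 Secure division

A Naïve Bayes parameter for a nominal attribute is a ratio. Site $i$ has $n_i$ records of some class, and $c_i$ of them have a given attribute value. Both sites are to learn

$$\mathrm{Div}_T\big((c_1,n_1),(c_2,n_2)\big)=\frac{c_1+c_2}{n_1+n_2},\qquad 0\le c_i\le n_i,\quad 1\le n_i\le T .$$

Throughout, a *function* is deterministic and gives its value to both parties. It has an *embedded OR* if $f(x,y)=f(x,y')=f(x',y)\ne f(x',y')$ for some inputs. Division has none, because it takes the value $r$ exactly when $(c_1-rn_1)+(c_2-rn_2)=0$.

Without an embedded OR, the preimage of each value is a union of rectangles that share no rows or columns. We call these rectangles *blocks*. Either party can identify the block from its input and the output, so the function is equivalent to the one that outputs the block. We call a function *rectangular* if each preimage is a single block.

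## 3 Related work on the assumptions behind private computation

Kushilevitz [15] and Beaver [4] characterized the functions with perfectly private protocols. Maji, Prabhakaran and Rosulek [19] treated statistical privacy. The randomized case is much more intricate [3].

Impagliazzo and Rudich [11] showed that a random oracle does not give key agreement. We use their idea of learning likely queries, together with the product description of views due to Barak and Mahmoody [2].

Two results are closest to Sect. 4. Mahmoody, Maji and Prabhakaran proved that random oracles [17] do not enlarge the class of privately computable finite *deterministic* functions, and extended this to public-key encryption oracles [18]. Their argument uses the combinatorial characterization of that class. Haitner, Omri and Zarosim [9] removed the oracle from protocols *without inputs*. There are also separations for particular differentially private tasks [9,12], and lower bounds on communication [10]. To our knowledge, the case of general randomized functionalities with inputs has been open.

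Maji, Prabhakaran and Rosulek [20] asked which assumptions arise from reductions between functionalities, and conjectured that there are only a few. Their conjecture concerns universally composable reductions. Theorem 5 shows that its analogue for semi-honest protocols and relativizing implications is false.

Several of our devices have precedents. Hiding a sample among independent ones is familiar from the shuffle model [1]. The oracle of Sect. 5 combines gradual release [7] with proofs of work [6]. Learning likely queries to the structured part of an oracle appears, for example, in [22].

### 3.1 Secure two-party computation

A *functionality* $G$ maps inputs $(x,y)\in X\times Y$ to a random pair of outputs $(G_A,G_B)$. It is *finite* if its input and output sets are finite. An *$f$-protocol* is a finite protocol with private coins, messages, and calls to a trusted party that announces values of $f$. Either party may supply either argument of a call. A *plain* protocol makes no calls. Distances between distributions are in total variation.

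**Definition 1** A protocol is *$\varepsilon$-private* for $G$ if there is a simulator $S_A$ such that, for all inputs,

$$(\mathrm{view}_A,\mathrm{out}_A,\mathrm{out}_B)\quad\text{and}\quad(S_A(x,G_A),G_A,G_B)$$

are within distance $\varepsilon$, and likewise for Bob. We write $\mathrm{err}_f(G)$ for the infimum of $\varepsilon$ over all $f$-protocols.

Relative to an oracle $O$, parties and simulators are uniform and run in time polynomial in a security parameter $\lambda$. The requirement is then that every polynomial-size family of oracle circuits has distinguishing advantage at most $\varepsilon$ for all large $\lambda$. We write $\mathrm{err}^O(G)$ for the infimum of such constants $\varepsilon$. A protocol is *private* if the advantage is negligible.

**Theorem 1** (known) *Let $f$ and $G$ be finite.*

*(a) If $f$ has a private protocol relative to $O$, then $\mathrm{err}^O(G)\le\mathrm{err}_f(G)$.*

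*(b) If $f$ has an embedded OR, then $\mathrm{err}_f(G)=0$.*

*Proof* Part (a) is semi-honest composition [8], whose proof relativizes. Part (b) is Kilian's completeness theorem [13,14]. □

We also use the *rectangle property*. If $f$ is rectangular, the pairs of inputs and coins that produce a given transcript of an $f$-protocol form a product set. Thus independent inputs remain independent given the transcript. Moreover, given both inputs, both outputs and the transcript, a party's view can be sampled from its own input, its own output and the transcript alone.

## 4 Removing a random oracle

We work in a model that will also serve in Sect. 5. A *table* has finitely many cells, holding independent uniform strings of at most $L$ bits. The inputs $x,y$ are independent and uniform on sets of size at most $d$. Fix a rectangular $f$ with at most $s$ values.

A *monitored protocol* has $m$ turns, alternating between Alice and Bob. In a turn, the active party does one of three things:

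- it privately reads at most one cell;
- it sends a message;
- it joins the other party in a call to $f$.

An observer acts after every turn. The *record* $e$ consists of the messages, the announced values of $f$, and everything the observer appends. The record determines the kind of each turn. A party's *view* consists of its input, its coins and the values it has read. Its actions and its output are functions of its view and the record.

### 4.1 Building the observer

A cell is *public* once the observer has read it. For a view $a$, let $[a]$ be the partial assignment formed by the nonpublic cells it has read. Two views *overlap* if these assignments share a cell. Let $U(\sigma)$ be the probability that the table extends a partial assignment $\sigma$.

The observer will *discard* certain views, together with all their extensions. This is bookkeeping and does not interrupt the parties. Define

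$$\alpha_e(a)=\Pr[\text{input and coins of }a]\cdot U([a])$$

if $a$ is compatible with $e$ and not discarded, and $\alpha_e(a)=0$ otherwise. Compatibility means that $a$ agrees with the public cells, produces Alice's messages, and supplies arguments lying in the announced blocks of $f$. Define $\beta_e$ for Bob in the same way. We write $|\alpha|$ for total weight and $\bar\alpha=\alpha/|\alpha|$.

Each cell read contributes one factor to the probability of a run. Hence, for views that have not been discarded,

$$\Pr[a,b,e]=c(e)\,\alpha_e(a)\,\beta_e(b)\,J(a,b). \tag{1}$$

Here $c(e)$ accounts for the public cells and the observer's random choices. The factor $J(a,b)$ is $0$ if $[a]$ and $[b]$ conflict, and is $1/U([a]\cap[b])$ otherwise.

A weight is *$\gamma$-light* if, after normalization, each cell belongs to $[a]$ with probability at most $\gamma$. Let $1/\theta\ge4$ be an integer, and put

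$$K=\frac d{\theta^2},\qquad \delta=\frac{\theta^2}{K},\qquad \xi=\frac{\theta^2}{K^2m},\qquad N=\frac{2m}{\xi}\Big((K+1)mL+\Big\lceil\log_2\frac1\theta\Big\rceil\Big).$$

Algorithm 1 follows each turn of Alice, and its mirror image follows each turn of Bob. Within the algorithm, $[a]$ and overlap refer to the cells that were nonpublic at its start. The observer halts whenever a weight vanishes. After a halt, all further items of the record are $\bot$.

---

**Algorithm 1** Learning about Alice behind decoys

1. If the turn was a call to $f$ that left less than a fraction $\theta$ of Bob's weight, halt.
2. Discard every $a$ for which
$$\chi(a):=\sum_{b\text{ overlapping }a}\bar\beta(b)J(a,b)>\delta .$$
Let $\alpha$ be the weight that remains.
3. Draw independent *decoys* $b_1,\dots,b_K$ from $\bar\beta$. Halt if two overlap. The *masked table* is the true table overwritten with $[b_1],\dots,[b_K]$.
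4. Start with the empty assignment $v$. Put $\alpha^v(a)=\alpha(a)/U([a]\cap v)$ if $[a]$ agrees with $v$, and $\alpha^v(a)=0$ otherwise. While some cell outside $v$ belongs to $[a]$ with $\bar\alpha^v$-probability above $\xi$, read such a cell and add its *masked* value to $v$. Any fixed priority among cells may be used. Halt if $N$ reads do not suffice.
5. Let $t$ be the $\bar\alpha^v$-probability of overlapping a decoy. If $t>\theta$, halt. Otherwise discard all views of Alice that overlap a decoy.
6. Append two items to the record: first $v$, and then the list $r$ of the decoys and the true values of the cells read.

---

After line 6, Alice's new weight is $\alpha^v$ restricted to the views that overlap no decoy, since true and masked values agree on the cells of such views. Its normalization is therefore within $\theta$ of $\bar\alpha^v$, and it is $2\xi$-light.

So the inactive party is $2\xi$-light at the start of every turn. A read or message by Alice does not change Bob's weight, and a call to $f$ only restricts it. Hence Bob is $(2\xi/\theta)$-light after line 1.

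### 4.2 Proof that the observer succeeds

Call a run *good* at a given moment if the observer has not halted, neither true view has been discarded, and the true views do not overlap.

**Lemma 1** *Suppose one of $\alpha_e,\beta_e$ is $\gamma$-light. Given $e$ and that the run is good, the true views have the law $\bar\alpha_e\times\bar\beta_e$ conditioned on an event of probability at least $1-m\gamma$.*

*Proof* By Eq. (1), the event is that the views do not overlap. Each view has read at most $m$ cells. □

In each use below $m\gamma\le1/2$, so this conditioning at most doubles probabilities.

**Lemma 2** *The run is good at all moments, except with probability $O(ms\theta)$.*

*Proof* We bound each way in which a good run can stop being good during a turn of Alice.

*A private read.* By Lemma 1, Alice reads a cell of $[b]$ with probability at most $4\xi$. Only private reads create overlap, and halting and discarding are permanent. So at every moment

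$$\Pr[\text{no halt, no true view discarded, the true views overlap}]\le4m\xi . \tag{2}$$

*Line 1.* Under the product law, each value of $f$ that causes a halt has probability below $\theta$. This contributes at most $2s\theta$.

*Line 2.* By Eq. (1), the probability that the run is good and $\chi(a)>\delta$ is at most

$$\frac1\delta\sum_e c(e)\sum_a\alpha_e(a)\,|\beta_e|\,\chi(a),$$

where $e$ ranges over records without a halt. The double sum is exactly the left side of Eq. (2). This contributes at most $4m\xi/\delta=4/K$.

For the remaining lines, fix $e$ and consider a reference experiment $R$. Draw $a$ from $\bar\alpha$ and $b_0,\dots,b_K$ from $\bar\beta$, all independently. Let $\Delta$ be the event that no two of these views overlap. On $\Delta$, put $\sigma=[b_0]\cup\dots\cup[b_K]$ and run line 4 on a uniform table extending $[a]\cup\sigma$. Put $v=\bot$ if $\Delta$ fails or line 4 halts.

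Identify $b_0$ with Bob's true view. By Lemma 1, the real run conditioned on $e$, on being good after line 2, and on $\Delta$ is exactly $R$ conditioned on $\Delta$. Up to a factor 2, it suffices to bound failures in $R$.

*Line 3.* Since Bob is $(2\xi/\theta)$-light, $R(\neg\Delta)=O(K^2m\xi/\theta)=O(\theta)$. On $\Delta$, the true view $a$ agrees with $v$ and is not discarded in line 5.

*Line 4.* First let the table be uniform subject only to extending $[a]$. Then $\bar\alpha^v$ is the posterior law of $a$, so each read hits $[a]$ with conditional probability above $\xi$. There are at most $m$ hits. From any $v$, the expected number of further reads is therefore at most $m/\xi$. Applying Markov's inequality repeatedly, more than $2jm/\xi$ reads occur with probability at most $2^{-j}$.

Requiring the table also to extend $\sigma$ multiplies probabilities by at most $2^{(K+1)mL}$. So in $R$, the limit $N$ is exceeded with probability at most $\theta$.

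*Line 5.* We show that

$$\mathbb E_R[\,t\,;\,v\ne\bot\,]\le(K+1)m\xi+2(K+1)\delta . \tag{3}$$

Draw $a'$ from $\bar\alpha^v$. It suffices to bound the probability that $[a']$ shares a cell with $\sigma$. By the stopping rule of line 4, it shares one outside $v$ with probability at most $(K+1)m\xi$.

Now consider those $a'$ that share cells with $\sigma$, all of them inside $v$. For nonoverlapping $b_0,\dots,b_K$ and a final $v$ that agrees with $\sigma$, summing over $a$ gives

$$R(b_0,\dots,b_K,v)\le\prod_i\bar\beta(b_i)\cdot\frac{U(v)}{U(\sigma\cap v)}\cdot\frac{|\alpha^v|}{|\alpha|}.$$

Multiplying by $\bar\alpha^v(a')$ cancels $|\alpha^v|$. For $a'$ agreeing with $v$, what remains is

$$\bar\alpha(a')\prod_i\bar\beta(b_i)\cdot\frac{U(v)}{U(\sigma\cap v)\,U([a']\cap v)}
=\bar\alpha(a')\prod_i\big(\bar\beta(b_i)J(a',b_i)\big)\cdot\frac{U(v)}{U((\sigma\cup[a'])\cap v)} .$$

The last fraction is the probability that line 4 ends with $v$ on a uniform table extending $\sigma\cup[a']$. Its sum over $v$ is at most 1. The sum of $\prod_i\bar\beta(b_i)J(a',b_i)$, over tuples in which some $b_i$ overlaps $a'$, is at most

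$$(K+1)\,\chi(a')\,(1+\chi(a'))^K\le2(K+1)\delta$$

by line 2. Averaging over $a'$ proves Eq. (3). By Markov's inequality, $t>\theta$ has probability $O(\theta)$.

Each turn thus contributes $O(s\theta)$. □

### 4.3 Proof of emulation

**Theorem 2** *For every monitored protocol and every $0<\eta<1$, the observer with a suitable $\theta=\Theta(\eta/(m^2s))$ reads $\mathrm{poly}(m,L,d,s,1/\eta)$ cells and has the following properties.*

*(a) Except with probability $\eta$, it never halts and the true views never overlap.*

*(b) At the start of every turn, and at the end, $(e,a,b)$ is within $\eta$ of the law that draws $e$ and then draws $a,b$ independently from $\bar\alpha_e,\bar\beta_e$.*

*(c) There is an $f$-protocol $\Pi$ with at most $3m$ messages and calls whose inputs, transcript and outputs are jointly within $\eta$ of $(x,y,e,\mathrm{out}_A,\mathrm{out}_B)$. If the monitored protocol makes no calls, $\Pi$ is plain.*

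*Proof* Put $\varphi=ms\theta$. Lemmas 1 and 2 give (a) and (b) with error $O(\varphi)$. After a halt, the normalized weights may be defined arbitrarily.

For (c), we generate the record one item at a time. Let $Z$ be an item and $W$ the record preceding it. We find a law within $O(\varphi)$ of that of $(x,y,W,Z)$, under which $Z$ is generated from $(x,y,W)$ by one legal step of an $f$-protocol. Applying this step to the true law of $(x,y,W)$ then also errs by $O(\varphi)$. A turn of Alice has three items.

*The message or value of $f$.* Use the product law of (b). Each party draws a view from its normalized weight conditioned on its own input, and acts as that view prescribes.

*The masked values $v$.* By the proof of Lemma 2, at a cost $O(\varphi)$ we may draw $e$ and then run $R$, where $y$ is the input of $b_0$. The experiment $R$ is symmetric in $b_0,\dots,b_K$. So given $a$, $v$ and the multiset of the $b_i$, the input $y$ follows the empirical distribution of their $K+1$ inputs.

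The expected distance of this empirical distribution from the input marginal of $\bar\beta$ is at most $\sqrt{d/(K+1)}\le\theta$. At a further cost $\theta$, therefore, $y$ is independent of $(x,v)$ given $e$. Under that law Alice can draw $v$ from $(x,e)$ and send it.

*The list $r$.* Let $e'=(e,v,r)$. By (b), at a cost $O(\varphi)$ we may draw $e'$ and then draw the inputs independently from $\bar\alpha_{e'}$ and $\bar\beta_{e'}$. At a further cost $\theta$, replace $\bar\alpha_{e'}$ by $\bar\alpha^v$, which depends only on $(e,v)$. Now $x$ is independent of $(y,r)$ given $(e,v)$. Bob can draw $r$ from $(y,e,v)$ and send it.

At the end, each party draws a view given its input and the record, and produces that view's output. By (b) this costs $O(\varphi)$. The errors add up to $O(m\varphi)=O(m^2s\theta)$. □

**Theorem 3** *Let $\Gamma$ be a two-party protocol with input sets of size at most $d$, with at most $q$ messages, and with at most $q$ queries to a random oracle with $L$-bit answers. For every $\eta>0$ there are a plain protocol $\Pi$ and algorithms $E_A,E_B$, each making $\mathrm{poly}(q,L,d,1/\eta)$ oracle queries, such that for every input pair*

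$$(\mathrm{view}_A^\Pi,\mathrm{out}^\Pi_A,\mathrm{out}^\Pi_B)\quad\text{and}\quad\big(E_A(\mathrm{view}^\Gamma_A),\mathrm{out}^\Gamma_A,\mathrm{out}^\Gamma_B\big)$$

*are within distance $\eta$, and likewise for Bob. Probabilities include the choice of the oracle.*

*Proof* Pad $\Gamma$ to a fixed schedule of $O(q^2)$ turns. Apply Theorem 2(c) with error $\eta/d^2$, which gives error $\eta$ on each input pair. The algorithm $E_A$ runs the observer on the transcript of $\Gamma$. It then uses the rectangle property to sample a view of $\Pi$ from the record, Alice's input and her output. □

Thus whatever a party learns in $\Pi$, it could have learned in $\Gamma$ with polynomially many further queries. If $\Gamma$ is $\varepsilon$-private for a randomized functionality against distinguishers making that many queries, then $\Pi$ is $(\varepsilon+\eta)$-private unconditionally. In the same way, $(\varepsilon_0,\delta_0)$-differential privacy becomes $(\varepsilon_0,\delta_0+(1+e^{\varepsilon_0})\eta)$-differential privacy.

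This applies to any noisy release of a Naïve Bayes model with a fixed nominal schema. A site's input is then its table of counts, which has polynomially many possible values.

### 4.4 Communication and computation cost

The observer reads at most $mN=O(m^{20}d^3Ls^8/\eta^8)$ cells; we have not tried to reduce this bound. The protocol $\Pi$ has polynomially many rounds, but its sampling steps need not be efficient. Hashing may therefore still make a protocol cheaper. Theorem 3 concerns only the accuracy and privacy that can be reached.

## 5 Replacing a protocol by a trusted party

A protocol offers more than a trusted party does. For instance, one party can stop it early and be the only one to learn the result. We construct an oracle in which such opportunities are worthless.

### 5.1 Building the oracle

Fix a finite rectangular $f$. Encode its arguments by $\ell$-bit strings, so that every string encodes some argument.

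For each *level* $n\ge2$, choose a uniform permutation $\pi$ of $\{0,1\}^n$. It maps a *key* $\kappa$ to its *handle* $\pi(\kappa)$. For all keys $\kappa$ and strings $\mu,\nu$, also choose independent uniform entries $p(\kappa)\in\{0,1\}^\ell$ and $S(\kappa,\mu),W(\mu,\nu)\in\{0,1\}^n$.

A triple $(h,\mu,\sigma)$ is *valid* if $S(\pi^{-1}(h),\mu)=\sigma$. A *chain* of depth $t$ is built by

$$\tau_0=(h_1,c_1,h_2,c_2),\qquad\tau_j=(\tau_{j-1},\sigma_j)\quad(1\le j\le t),$$

with an unambiguous encoding. Its $j$th *link* is $(h,\tau_{j-1},\sigma_j)$, where $h=h_1$ for odd $j$ and $h=h_2$ for even $j$.

The oracle $O$ contains a PSPACE-complete language and five procedures. Every query states its level in unary.

- $\mathsf{Key}(\kappa)$ returns $(\pi(\kappa),p(\kappa))$.
- $\mathsf{Sign}(\kappa,\mu)$ returns $S(\kappa,\mu)$.
- $\mathsf{Work}(\mu,\nu)$ returns $W(\mu,\nu)$.
- $\mathsf{Ver}(h,\mu,\sigma)$ tells whether the triple is valid.
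- $\mathsf{Open}(\tau_t,\nu)$ checks that $2\le t\le n$, that all links are valid, and that $W(\tau_t,\nu)$ begins with $n-t$ zeros. If so, it returns $f\big(c_1\oplus p(\pi^{-1}h_1),\,c_2\oplus p(\pi^{-1}h_2)\big)$. Otherwise it returns $\bot$.

Each link halves the work needed to open a chain, so neither party is ever far ahead of an observer.

---

**Algorithm 2** Computing $f$ at level $n=\lambda$

1. Party $i$ draws a key $\kappa_i$. It sends $h_i=\pi(\kappa_i)$ and $c_i=x_i\oplus p(\kappa_i)$, where $x_i$ is its input.
2. The parties alternately sign the chain and send the signature, until the depth is $n$.
3. Both output $\mathsf{Open}(\tau_n,0)$.

---

**Lemma 3** *For almost every $O$, Algorithm 2 is private for $f$.*

The proof is in the Appendix.

### 5.2 Evaluating oracle calls in a monitored protocol

Let $\Gamma$ be any polynomial-time protocol relative to $O$ with finite input sets. We may assume that it has $q=\mathrm{poly}(\lambda)\ge\lambda$ alternating steps, and that its queries have length at most $q$. In a step, the active party makes at most one call to the five procedures and sends a possibly empty message.

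We may also assume that a party calls $\mathsf{Key}(\kappa)$ before signing with $\kappa$. It calls $\mathsf{Open}$ only after checking, with $\mathsf{Work}$ and with $\mathsf{Ver}$ on every link, that the call will succeed.

The construction has parameters $\omega$ and $M$. A level is *small* if $2^n\le M$, and *large* otherwise. All $\mathsf{Key}$ answers at small levels are published at the start and treated as constants. The table consists of the remaining $\mathsf{Key}$, $\mathsf{Sign}$ and $\mathsf{Work}$ answers. In defining the weights, we treat handles at large levels as independent uniform strings.

The following terms are evaluated at the start of a step.

- A key and its handle are *public* if the level is small or the observer has read the key's cell.
- A party *holds* $h$ if it has read a key cell with handle $h$.
- It has *produced* $(h,\mu,\sigma)$ if, for such a key $\kappa$, it has also read $S(\kappa,\mu)=\sigma$.

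---

**Algorithm 3** One step of $\Gamma$, with active party $P$

1. *List* every triple that is the argument of $P$'s next call with probability above $\omega$, under $P$'s normalized weight. A *candidate* is a chain at a large level whose last link is listed and whose depth $t$ satisfies $2\le t\le n$ and $2^{n-t}\le M$.
2. Give a *keeper* to the handle of each listed triple and to both handles of each candidate. The keeper of a public handle is Alice. Otherwise it is the party more likely to hold the handle, under the normalized weights.
3. Examine each listed triple and each link of a candidate. If its handle is public, Alice reads the signature cell and announces whether it matches. Otherwise the keeper announces whether it has produced the triple. A positive announcement *confirms* the triple.
4. For each candidate whose links are all confirmed, the keepers remove the two pads and publish the value of $f$. Different keepers use a call to $f$, and a single keeper uses a message.
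5. $P$ answers its own call as follows, and then sends its message.
   - For $\mathsf{Key}$, $\mathsf{Sign}$ or $\mathsf{Work}$, it reads the cell.
   - For $\mathsf{Ver}$, it reads the signature cell if the handle is public or held by $P$. Otherwise it accepts exactly when the triple is listed and confirmed.
   - For $\mathsf{Open}$, it computes the value if each handle is public or held by $P$. Otherwise it uses a value published so far for a chain with the same $\tau_0$.

---

Undefined cases and ties are resolved by fixed defaults. At most $1/\omega$ triples are listed in a step, and each determines at most one candidate. After padding each step to a fixed length, we obtain a monitored protocol with $m=O(q^2/\omega)$ turns.

We let the observer give priority to key cells. A party reads a signature cell only under a key that is public or that it has read. So a nonpublic key cell is at least as likely as any of its signature cells, and the observer reads signature cells only under public keys.

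### 5.3 Proof of equivalence

**Lemma 4** *Fix $\Gamma$ and a constant $\zeta>0$, and condition $O$ on the values of finitely many entries. There is a polynomial-time oracle algorithm $\mathrm{Obs}$ with the following property. For all large $\lambda$ there is an $f$-protocol whose transcript and outputs are, on every input pair, within $\zeta$ of*

$$\big(\mathrm{Obs}(\text{transcript of }\Gamma),\ \mathrm{out}_A,\ \mathrm{out}_B\big).$$

*Probabilities include the choice of $O$.*

*Proof* The input sets are fixed, so it suffices to obtain error $O(\zeta)$ on uniform inputs. Put $\omega=\zeta/q^2$ and $\eta=(\zeta\omega/q)^2$, and use the observer of Theorem 2. Let $\Lambda\ge m$ be a polynomial bound on all reads by the parties and the observer. This bound does not depend on $M$. Put $M=\Lambda^2/\eta$. For large $\lambda$ the conditioned entries lie at small levels, and we treat them as constants.

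Using true permutations in place of independent handles changes the monitored run by at most $\Lambda^2/M=\eta$ in distance. We exclude the failure of Theorem 2(a) and four further events. The first three are bounded with independent handles, and the fourth with the true oracle.

*(i) At a large level, two key cells that are read have the same handle, or a work cell that is read begins with $D$ zeros where $2^D>M/4$.* This has probability at most $(\Lambda^2+4\Lambda)/M=O(\eta)$.

*(ii) A nonpublic handle in line 2 is held by the party that is not its keeper.* A step involves at most $3/\omega$ handles, determined by the record. For the $i$th one, let $p_A,p_B$ be the probabilities of holding it under the normalized weights, taken to be zero if it is public or absent.

In the real run, both parties can hold a nonpublic handle only through overlap or a collision. Theorem 2(a) and (b) therefore give $\mathbb E[p_Ap_B]\le3\eta$, and so $\mathbb E\min(p_A,p_B)\le\sqrt{3\eta}$. Using (b) again, the total probability is at most $q(\eta+3\sqrt{3\eta}/\omega)=O(\zeta)$.

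*(iii) $P$ calls $\mathsf{Ver}$ on an unlisted triple, with a nonpublic handle, that the other party has produced.* The other party has produced at most $q$ triples with nonpublic handles. By Theorem 2(b), the total probability is at most $q(\eta+q\omega)=O(\zeta)$.

*(iv) A triple with a nonpublic handle, considered in line 3 or 5, is valid although its signature cell was unread at the start of the step.* These triples are determined at the start of the step. Given the permutations and the run so far, an unread signature is uniform. The total probability is $O(m/M)$.

Suppose none of these events occurs. We check by induction that all answers are those of $O$.

Consider a valid triple with a nonpublic handle. By (iv), its cell has been read. The observer has not read it, so a party holding the handle has produced the triple. In line 3 that party is the keeper, by (ii). Confirmed triples are clearly valid, so line 3 confirms exactly the valid ones. In line 5, if $P$ does not hold the handle, then the other party produced the triple, and it is listed by (iii). Hence $\mathsf{Ver}$ is answered correctly.

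In line 4 each handle occurs in a confirmed link. Its keeper therefore knows the pad, and the published value is correct.

Now consider $\mathsf{Open}(\tau_t,\nu)$ with a handle $h$ that is neither public nor held by $P$. The level is large, and $P$ has read the work cell. By (i), $2^{n-t}\le M/4<2^{n-2}$, so $t\ge3$.

One of the last two links has handle $h$. When $P$ verified that link, $h$ was again neither public nor held by $P$, so the link was listed. The chain ending in this link has depth at least $t-1\ge2$, and was therefore a candidate. All its links are valid, so its value was published. Hence $\mathsf{Open}$ is answered correctly.

It remains to compute the record from the transcript of $\Gamma$. The algorithm $\mathrm{Obs}$ obtains the small key tables with at most $2M$ calls. It makes the observer's reads through the oracle, and obtains the announcements of line 3 from $\mathsf{Ver}$. For line 4 it tries $2qM$ fixed strings $\nu$ and calls $\mathsf{Open}$. There are fewer than $2^{q+1}$ possible candidates, and each lacks a successful $\nu$ with probability at most $e^{-2q}$. So this fails with negligible probability.

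The weights are sums over views of polynomial length, defined by a recursion of polynomial depth on prefixes of the record. They can be computed in polynomial space. With the PSPACE oracle, $\mathrm{Obs}$ therefore runs in polynomial time, sampling decoys with negligible error.

Finally, apply Theorem 2(c) for each value of the small key tables. In the resulting $f$-protocol, Alice first samples these tables and sends them. □

**Theorem 4** *Let $f$ be a finite function without an embedded OR. There is an oracle $O$ relative to which $f$ has a private protocol and*

$$\mathrm{err}^O(G)=\mathrm{err}_f(G)\qquad\text{for every finite functionality }G .$$

*Proof* We may take $f$ rectangular, and we show that almost every $O$ works. Lemma 3 and Theorem 1(a) give one inequality.

Both sides are continuous in the probabilities of $G$, so assume that these are rational. Fix a rational $\varepsilon<\mathrm{err}_f(G)$, a protocol $\Gamma$ and simulators $S_A,S_B$. There are countably many such choices. It therefore suffices to show that the set $\mathcal O$ of oracles for which they witness $\varepsilon$-privacy has measure zero.

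Suppose it does not, and choose $\zeta>0$ with $\varepsilon+3\zeta<\mathrm{err}_f(G)$. By Lévy's zero–one law, we can condition on finitely many entries so that $\mathcal O$ has probability at least $1-\zeta$. Take $\mathrm{Obs}$ from Lemma 4, and apply it to the transcript contained in a view. For fixed inputs, compare

$$(\mathrm{Obs}(\mathrm{view}_A),\mathrm{out}_A,\mathrm{out}_B)\quad\text{and}\quad(\mathrm{Obs}(S_A(x,G_A)),G_A,G_B),$$

both averaged over the conditioned oracle.

The probabilities of these two laws can be computed in polynomial space, by sampling the oracle lazily. So the optimal test between them is a single polynomial-time oracle algorithm. For each oracle in $\mathcal O$, its advantage is eventually at most $\varepsilon$. By Fatou's lemma, the two laws are within $\varepsilon+2\zeta$ for all large $\lambda$. The same holds for Bob.

Fix such a $\lambda$, and let $\Pi$ be the $f$-protocol of Lemma 4. To simulate Alice in $\Pi$, sample an oracle, run $S_A$ and $\mathrm{Obs}$, and complete the view by the rectangle property. Do likewise for Bob. Then $\Pi$ is $(\varepsilon+3\zeta)$-private, which is a contradiction. □

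Say that $f$ *implies* $G$ if $\mathrm{err}^O(G)=0$ for every oracle $O$ relative to which $f$ has a private protocol.

**Corollary 1** *A finite function $f$ implies a finite functionality $G$ if and only if $\mathrm{err}_f(G)=0$.*

*Proof* Sufficiency is Theorem 1(a). If $\mathrm{err}_f(G)>0$, then $f$ has no embedded OR by Theorem 1(b), and Theorem 4 applies. □

## 6 A hierarchy of secure division

By Corollary 1, only information-theoretic lower bounds are now needed. We first give a general criterion and then apply it to division.

### 6.1 A covering bound

Let $g$ be rectangular on $X\times Y$. Two inputs of the same party are *adjacent* if they occur in a common block. Call $g$ *connected* if both adjacency graphs are connected. A rectangle is *closed* if it is a union of blocks, and *proper* if it is not all of $X\times Y$.

**Lemma 5** *Let $s\ge2$. Suppose $g$ is finite, nonconstant and connected, and that $X\times Y$ is not a union of $s$ proper closed rectangles. Then $\mathrm{err}_f(g)>0$ for every rectangular $f$ with at most $s$ values.*

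*Proof* A *state* is a pair $w=(p,q)$ of distributions on $X$ and $Y$. Let $u=(u_X,u_Y)$ be the uniform state. Norms are Euclidean. Put

$$C(w,w')=(p'-p)\otimes(q'-q).$$

Let $\mathcal L$ be the space of matrices that are constant on the blocks of $g$. If $p\otimes q\in\mathcal L$ has no zero entry, connectivity gives $w=u$. The other states with $p\otimes q\in\mathcal L$ form a compact set $V$, and their supports are proper closed rectangles.

We claim that no convex combination of at most $s$ matrices $C(u,w_i)$ with $w_i\in V$ is zero. Otherwise, expanding the products shows that the same combination of the $p_i\otimes q_i$ has the form $\phi(x)+\psi(y)$. It also lies in $\mathcal L$, so it is constant by connectivity. The supports would then cover $X\times Y$. By compactness, all such combinations have norm at least some $\gamma>0$.

Fix a small $\rho>0$. Call a state *near* if it is within $\rho$ of $u$, *far* if it is within $\rho$ of $V$, and *stray* otherwise.

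Run an $\varepsilon$-private $f$-protocol for $g$ on uniform inputs, sending messages one bit at a time. Each step has at most $s$ outcomes. By the rectangle property, the posterior of the inputs is always $p\otimes q$ for some state. Two events have probability tending to zero with $\varepsilon$, whatever the length of the protocol.

*Some state is stray.* By privacy, input pairs in one block give transcript laws within $4\varepsilon$ of each other. So the final posterior has expected distance $O(\varepsilon)$ from $\mathcal L$. This distance is a submartingale, and by compactness it is bounded below on stray states. Doob's maximal inequality applies.

*The final state is near.* Some row of $g$ is nonconstant, by connectivity. Given her input and the transcript, Alice's output is independent of $y$. So in a near final state she errs with probability bounded below by a constant.

Now consider a step from a near state $w$ to states $w_z$, with probabilities $\lambda_z$. Both the state and the posterior are martingales, so

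$$\sum_z\lambda_z(w_z-w)=0,\qquad\sum_z\lambda_zC(w,w_z)=0 .$$

Write $\lambda_{\rm far}$ and $\lambda_{\rm stray}$ for the total probabilities of far and stray outcomes. For small $\rho$, the far terms of the second sum together have norm at least $\gamma\lambda_{\rm far}/2$. Each $C$ has norm at most 2, and also at most $\frac12\|w_z-w\|^2$. Therefore

$$\gamma\lambda_{\rm far}\le4\lambda_{\rm stray}+\sum_{z\text{ near}}\lambda_z\|w_z-w\|^2 .$$

Expanding squares and using the first identity gives

$$\sum_{z\text{ near}}\lambda_z\|w_z-w\|^2\le\sum_{z\text{ near}}\lambda_z\big(\|w_z-u\|^2-\|w-u\|^2\big)+4\rho(\lambda_{\rm far}+\lambda_{\rm stray}).$$

Add these inequalities in expectation, up to the first exit from the near states. The differences of squares telescope to at most $\rho^2$. Hence

$$\gamma\Pr[\text{the first exit is to a far state}]\le4\Pr[\text{some state is stray}]+\rho^2+4\rho .$$

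If $\varepsilon$ could tend to zero, we would obtain $\gamma\le\rho^2+4\rho$. This is false for small $\rho$. □

### 6.2 Proof of the hierarchy

**Theorem 5** *Let $s\ge2$, and let $f$ be a finite function with no embedded OR and at most $s$ blocks. Then $f$ does not imply $\mathrm{Div}_{T'}$ for any $T'\ge2s(2s+1)$. In particular, $\mathrm{Div}_{72T^8}$ implies $\mathrm{Div}_T$, but $\mathrm{Div}_T$ does not imply $\mathrm{Div}_{72T^8}$.*

*Proof* Consider the integer points $(t,c)$ with $1\le|t|\le2s+1$ and height $0\le c\le s$. Alice holds a point with $t>0$, and Bob holds one with $t<0$. Let $g$ output the line through the two points. This function is rectangular.

Given $(t,c)$, let Alice use the count $st+c$ out of $2st$ records. Given $(-t',c')$, let Bob use the count $st'-c'$ out of $2st'$ records. These are legal inputs of $\mathrm{Div}_{T'}$, and the ratio is

$$\frac12+\frac1{2s}\cdot\frac{c-c'}{t+t'} .$$

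The ratio determines the slope, and hence the line, for a party who knows one point. Conversely, the line determines the ratio. Thus $\mathrm{err}_f(g)\le\mathrm{err}_f(\mathrm{Div}_{T'})$.

The function $g$ is connected. Horizontal lines join Alice's points of equal height. The line $t=2c-1$ contains Bob's point $(-1,0)$ and points of Alice at heights $1,\dots,s$. Its reflection under $c\mapsto s-c$ joins heights $0,\dots,s-1$. The argument for Bob is symmetric.

Suppose a closed rectangle $A\times B$ contains the horizontal blocks at two heights $c_1<c_2$. Each of the two lines

$$t=\pm\big(2(c-c_1)-1\big)$$

has a point of $A$ and a point of $B$ at these heights. So the rectangle contains both of their blocks. At every height, these two lines pass through allowed points of opposite signs. The rectangle therefore meets every horizontal block, and hence contains them all. It is then the whole input set.

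It follows that the $s+1$ horizontal blocks cannot be covered by $s$ proper closed rectangles. Lemma 5 gives $\mathrm{err}_f(g)>0$, and Corollary 1 proves the first claim.

Finally, $\mathrm{Div}_T$ has at most $(T(T+3)/2)^2\le4T^4$ blocks. With $s=4T^4$ we have $2s(2s+1)\le72T^8$. The implication in the other direction is restriction of inputs. □

## 7 Conclusion

For two semi-honest parties with input sets of polynomial size, a random oracle does not improve the attainable combination of accuracy and privacy, beyond an arbitrarily small inverse polynomial. For finite tasks and constant errors, a relativizing argument can extract from a protocol for a function only what a trusted party would provide. Measured in this way, the division step of Naïve Bayes already gives infinitely many different assumptions.

Three restrictions remain. The number of decoys grows with the number of inputs, so exponentially large input sets are not covered. The proofs treat only two semi-honest parties. Finally, the separations do not exclude arguments that use the code of a protocol in a nonrelativizing way.

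## Appendix: Privacy of Algorithm 2

*Proof of Lemma 3* The protocol is perfectly correct. By symmetry we consider a curious Bob. His simulator chooses any input for Alice that is consistent with his input and output, and runs the protocol. It suffices to bound the probability of guessing, from Bob's view, which of two consistent inputs Alice used. We use the multi-instance method; see, e.g., [5].

Fix a circuit described by at most $B=n^k$ bits, for a constant $k\ge1$. Each oracle call can be answered by inspecting polynomially many entries, counting points of $\pi$ as entries. We claim that, conditioned on any values of $\mathrm{poly}(B)$ entries, the circuit wins the guessing game with probability at most $1/2+\mathrm{poly}(B)2^{-n}$.

Let $\kappa$ and $h$ be Alice's key and handle. Modify the game in two ways.

- Stop with a random guess if $\kappa$ equals Bob's key, is the key of a conditioned entry, or is submitted by the circuit to $\mathsf{Key}$ or $\mathsf{Sign}$.
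- Declare a triple with handle $h$ valid only if it is one of Alice's links.

A chain that has $h$ as a handle and can be opened now begins with the true $\tau_0$. For such a chain, $\mathsf{Open}$ returns the same value for both of Alice's inputs. Thus $p(\kappa)$ acts as a one-time pad, and the modified game is won with probability exactly $1/2$.

The two games differ only if the modified game stops or a new valid triple with handle $h$ is submitted. By symmetry, $\kappa$ remains uniform among the keys not otherwise encountered. Signatures under $\kappa$ that Alice did not use are never inspected in the modified game. So both events have probability $\mathrm{poly}(B)2^{-n}$, which proves the claim.

Let $P(O)$ be the winning probability for a fixed oracle. Play $2B^2$ independent games with the same oracle. Apply the claim to each game, conditioning on the entries inspected in the earlier ones. For large $n$ this gives

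$$\mathbb E\big[P(O)^{2B^2}\big]\le2\cdot2^{-2B^2}.$$

By Markov's inequality,

$$\Pr\big[P(O)\ge\tfrac12+\tfrac1B\big]\le2(1+2/B)^{-2B^2}\le2e^{-2B}.$$

There are fewer than $2^{B+1}$ circuits and finitely many inputs, so the union bound is summable over $n$. The Borel–Cantelli lemma, applied for each $k$, completes the proof. □
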